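# The minimum entropy rate contrast for blind extraction of stationary sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the simultaneous blind extraction of $E$ out of $N$ independent real sources by minimizing the sum of the entropy rates of decorrelated outputs. The sources are strictly stationary, with finite variances and finite entropy rates, and their temporal dependence is otherwise arbitrary. For instantaneous mixtures we determine all the global optima. They all extract sources if and only if no wanted source has a *twin*. Two sources are twins when each is the sum of a Gaussian process and an independent process of zero entropy, and the Gaussian parts have the same spectral density. The proof rests on a matrix entropy rate inequality for filters, whose equality cases we characterize completely. For convolutive mixtures of white sources we determine the optima when $E=N$, and for $E<N$ when the sources are ordered frequency by frequency through an entropy spectrum. An example shows that ordering the entropy rates alone is not enough.

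## 1 Introduction

Blind source extraction seeks a few of the independent signals hidden in a linear mixture. The use of entropy for this purpose goes back to blind deconvolution [2] and projection pursuit [3]. Cruces, Cichocki and Amari [1, Theorem 3] showed that minimizing the sum of $E$ output entropies, under a decorrelation constraint, recovers the $E$ sources of least entropy when these are non-Gaussian. They also stated a convolutive version for independent and identically distributed (i.i.d.) sources [1, Theorem 5].

Later work has settled the theory for random variables. Pham [4] replaced the constraint by a determinant term. Rioul and Zamir [5] found the equality cases of the matrix entropy power inequality of Zamir and Feder [6] and applied them to extraction. Aras, Courtade and Zhang [7] characterized equality in a larger family of finite-dimensional inequalities.

These criteria make no use of the memory of the sources, so they cannot separate coloured Gaussian signals. The usual remedy is to work with entropy rates [8, 9]; a kurtosis approach to convolutive mixtures of non-i.i.d. sources is given in [10]. For constant matrices, the required *inequality* between rates follows from the vector entropy power inequality and is not new. A contrast, however, depends on the *equality cases*, and a strict inequality for every block length may become an equality in the limit. This does happen. The known identifiability condition for finite records is that no two sources are Gaussian with proportional covariances [9], and we shall see that it does not make the entropy rate criterion a contrast.

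The objective of this paper is to find the exact condition, for stationary sources with finite variances and finite entropy rates. We assume no ergodicity, mixing, linear or Markov model, or smoothness of densities. To our knowledge, the equality cases have not been determined in this generality, even for the sum of two processes.

Section 2 describes the model and the tools. Section 3 proves the matrix inequality with its equality cases. Section 4 gives the extraction theorem, which contains Theorem 3 of [1] as its i.i.d. case. Section 5 treats convolutive mixtures, and Section 6 concludes.

## 2 Signal model and basic results

Let $\mathbf s=[s_1,\dots,s_N]^T$ consist of mutually independent, strictly stationary real processes indexed by $n\in\mathbb Z$, with zero means and finite variances. As in [1], the outputs of the mixing and separating systems are
$$\mathbf y=\mathbf G\mathbf s,\qquad \mathbf G(\omega)\mathbf G(\omega)^*=\mathbf I_E\quad\text{for all }\omega, \tag{1}$$
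where $\mathbf G$ is an $E\times N$ filter and $1\le E\le N$. For instantaneous mixtures $\mathbf G$ is a constant real matrix. The entropy rate of a stationary process of finite variance is
$$\bar h(v)=\lim_n \tfrac1n h(v[1],\dots,v[n])=\inf_n \tfrac1n h(v[1],\dots,v[n]),$$
with natural logarithms. It is upper semicontinuous under $L^2$ convergence, because each block entropy is.

All processes are defined on one probability space and have the form $v[n]=v[0]\circ T^n$, where $T$ is invertible and preserves the measure. Conditioning on $v$ means conditioning on its whole trajectory. We write $\oint f=\frac1{2\pi}\int_{-\pi}^{\pi}f(\omega)\,d\omega$ and $\langle u,v\rangle=\sum_n u[n]^Tv[n]$. The latter is defined for every $u\in\ell^2$ when $v$ has a bounded spectral density.

A *filter* is a bounded Borel function on the circle with $g(-\omega)=\overline{g(\omega)}$. It acts on $L^2$ through the spectral theorem for the shift. Hence it is continuous on $L^2$ and commutes with conditioning on any shift-invariant $\sigma$-field. A *band* is a symmetric Borel set $B$ of frequencies, and $1_Bv$ is the corresponding component of $v$.

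The only result we need from ergodic theory is the following; see [11] and [12, §4.10].

**Theorem 1 (Pinsker, Rokhlin–Sinai).** *There is a shift-invariant $\sigma$-field $\Pi$ such that a finite-valued process $\xi$ has zero Shannon entropy rate if and only if it is $\Pi$-measurable. For every finite-valued process $\xi$, the remote past $\bigcap_k\sigma(\xi[n],\,n\le -k)$ is contained in $\Pi$.*

A process has *zero entropy* if it is $\Pi$-measurable. A sinusoid with uniform random phase is an example. The next lemma is standard, and we include its proof to make clear that ergodicity is not used.

**Lemma 1.** *(a) If $\varphi$ is an integrable function of a process $v$, then $\mathbb E[\varphi|\Pi]$ is a function of $v$. (b) Independent processes are conditionally independent given $\Pi$. (c) An i.i.d. process is independent of $\Pi$.*

*Proof.* Let $\xi,\zeta$ be finite-valued processes, with $\zeta$ of zero entropy. Then
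$$nH(\xi[0]\,|\,\xi[l],l\le-k)\le H(\xi[k],\xi[2k],\dots,\xi[nk])\le H(\zeta[1],\dots,\zeta[nk])+nH(\xi[0]\,|\,\zeta[0]).$$
Divide by $n$ and let $n\to\infty$, take the infimum over $\zeta$, and let $k\to\infty$. The entropy of $\xi[0]$ given its remote past is then at most $H(\xi[0]|\Pi)$. As the remote past lies in $\Pi$, the two conditional laws coincide:
$$\mathbb P(\xi[0]\in\cdot\,|\,\Pi)=\lim_k\mathbb P(\xi[0]\in\cdot\,|\,\xi[l],\,l\le-k).$$
For (a), take for $\xi[0]$ the indicator of an event of $v$. For (b), take a vector of indicators, one from each process; the right side then factorizes. For (c), take the indicator of an event involving finitely many samples. $\square$

Given an $\mathbb R^m$-valued process $v$ of finite variance, let $(b^t)_{t>0}$ be a centred Gaussian family independent of $v$, with $\mathbb E\,b^t[n]b^\tau[l]^T=\min(t,\tau)\delta[n-l]\mathbf I_m$. Put
$$v^t=v+b^t,\qquad e^t=v-\mathbb E[v|v^t],\qquad r=v-\mathbb E[v|\Pi]. \tag{2}$$
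We call $r$ the *regular part* of $v$. The following lemma says that $\Pi$ holds exactly the information which survives every level of noise. Part (a) is in the spirit of Furstenberg's perfect filtering theorem [13].

**Lemma 2.** *(a) If $\varphi\in L^2$ is a function of $(v,b^t)$, then $\mathbb E[\varphi|\Pi]$ is a function of $v^t$. (b) If $\varphi\in L^2$ is a function of $v$, then $\mathbb E[\varphi|v^t]\to\mathbb E[\varphi|\Pi]$ in $L^2$ as $t\to\infty$. In particular $e^t[0]\to r[0]$.*

*Proof.* (a) For finitely supported $u,u'$, Lemma 1(b,c) gives
$$\mathbb E\big[e^{i\langle u,v\rangle+i\langle u',b^t\rangle}\big|\Pi\big]=\mathbb E\big[e^{i\langle u,v\rangle}\big|\Pi\big]\,e^{-t\|u'\|^2/2}.$$
For $u'=u$ this is a function of $v^t$, by Lemma 1(a). It is therefore one for every $u'$. These exponentials span a dense subspace of the square integrable functions of $(v,b^t)$.

(b) Take $\varphi$ real and put $\varphi_t=\mathbb E[\varphi|v^t]$. For $t<\tau$ we have $\varphi_\tau=\mathbb E[\varphi_t|v^\tau]$, so $\|\varphi_t-\varphi_\tau\|^2=\|\varphi_t\|^2-\|\varphi_\tau\|^2$. Thus $\varphi_t$ has an $L^2$ limit $\varphi_\infty$.

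Let $\xi[0]=1\{\varphi_\infty>\kappa\}$, where $\kappa$ is not an atom of $\varphi_\infty$, and fix $0<\epsilon<1/2$. For every large $t$ there is a binary function $\xi_t[0]$ of finitely many samples of $v^t$ with $\mathbb P(\xi_t[0]\ne\xi[0])\le\epsilon$. Apply
$$H(X)\le I(Y;Z)+H(X|Y)+H(X|Z)$$
to $n$ consecutive samples of $\xi,\xi_t,\xi_\tau$, where $\tau>t$. Use Fano's inequality, data processing, and the capacity of the Gaussian channel from $v^t$ to $v^\tau$. On letting $n\to\infty$, the entropy rate of $\xi$ is at most
$$\frac m2\log\Big(1+\frac{\mathbb E|v[0]|^2+t}{\tau-t}\Big)+2H_2(\epsilon),$$
where $H_2$ is the binary entropy. Let $\tau\to\infty$ and then $\epsilon\to0$. This shows that $\varphi_\infty$ is $\Pi$-measurable.

By (a), $\|\varphi-\varphi_t\|\le\|\varphi-\mathbb E[\varphi|\Pi]\|$ for every $t$. The same bound holds for $\varphi_\infty$, and uniqueness of the orthogonal projection gives $\varphi_\infty=\mathbb E[\varphi|\Pi]$. $\square$

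Next we write the relation between entropy and minimum mean square error [14, 15] in terms of rates.

**Lemma 3.** *With the value $-\infty$ allowed,*
$$\bar h(v)=\frac m2\log 2\pi e-\frac12\int_0^\infty\Big(\frac{mt}{1+t}-\mathbb E|e^t[0]|^2\Big)\frac{dt}{t^2}. \tag{3}$$

*Proof.* Let $\epsilon_n(t)$ be the minimum mean square error in estimating $v[1],\dots,v[n]$ from $v^t[1],\dots,v^t[n]$. For vectors of finite variance, de Bruijn's identity [14] reads
$$\frac d{dt}h(v^t[1],\dots,v^t[n])=\frac{nm}{2t}-\frac{\epsilon_n(t)}{2t^2}.$$
By stationarity and martingale convergence, $\epsilon_n(t)/n\to\mathbb E|e^t[0]|^2$. Also $\epsilon_n(t)/n\le mt$. Dominated convergence gives
$$\bar h(v^{t_2})-\bar h(v^{t_1})=\frac12\int_{t_1}^{t_2}\big(mt-\mathbb E|e^t[0]|^2\big)\frac{dt}{t^2}.$$
As $t_1\to0$ we have $\bar h(v^{t_1})\to\bar h(v)$, by upper semicontinuity and $\bar h(v^t)\ge\bar h(v)$. Moreover $\bar h(v^{t_2})$ lies between $\frac m2\log(2\pi e\,t_2)$ and $\frac m2\log(2\pi e(t_2+\mathbb E|v[0]|^2))$. Letting $t_2\to\infty$ proves (3). $\square$

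Let $v$ now be scalar. The decomposition $b^t=\mathbb E[b^t|v^t]-e^t$ is into orthogonal processes, so $e^t$ has a spectral density $c_t\le t$. Convergence in $L^2$ implies convergence of spectral measures in total variation. Hence $r$ has a spectral density $f$, and $c_t\to f$ in $L^1$. We define the *entropy spectrum* of $v$ by
$$\eta(\omega)=\frac12\log2\pi e-\frac12\int_0^\infty\Big(\frac t{1+t}-c_t(\omega)\Big)\frac{dt}{t^2}. \tag{4}$$
The variances of $\langle u,e^t\rangle$ are monotone in $t$, so Fejér means provide a jointly measurable version of $c_t(\omega)$. The integrand, including the factor $t^{-2}$, is at least $-1$. It is absolutely integrable in $(t,\omega)$ on $t\ge1$, since $\oint c_t\le\mathbb E\,v[0]^2$. Therefore
$$\bar h(v)=\oint\eta ,$$
and the double integral converges absolutely when $\bar h(v)$ is finite. For the source $s_j$ we write $r_j,f_j,c_{j,t},\eta_j$.

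## 3 A matrix entropy rate inequality and its equality cases

For $\mathbf G$ as in (1), the matrices $\mathbf P(\omega)=\mathbf G(\omega)^*\mathbf G(\omega)$ and $\mathbf Q=\mathbf I_N-\mathbf P$ are orthogonal projections. Define the bands on which source $j$ is omitted, mixed and isolated:
$$O_j=\{P_{jj}=0\},\qquad M_j=\{0<P_{jj}<1\},\qquad I_j=\{P_{jj}=1\}.$$

**Theorem 2.** *Let the sources be independent and stationary, with finite variances and finite entropy rates, and let $\mathbf G$ satisfy (1). Then*
$$\bar h(\mathbf G\mathbf s)\ \ge\ \sum_{j=1}^N\oint P_{jj}\,\eta_j . \tag{5}$$
*Equality holds if and only if both of the following hold.*

*(i) For each $j$, the processes $1_{O_j}r_j$, $1_{M_j}r_j$, $1_{I_j}r_j$ are conditionally independent given $\Pi$, and $1_{M_j}r_j$ is Gaussian and independent of $\Pi$.*

*(ii) $(f_j-f_k)P_{jk}=0$ almost everywhere, for all $j,k$.*

Step 1 below adapts the estimation proof of Verdú and Guo [15]. The principle that a zero deficit makes posterior covariances deterministic appears, in finite dimension, in the work of Eldan and Mikulincer [16].

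*Proof. Step 1: the inequality.* The family $\mathbf G\mathbf b^t$ has the law required in (2), so we may take $\mathbf y^t=\mathbf G\mathbf s^t$. We have $\mathbf y-\mathbb E[\mathbf y|\mathbf s^t]=\mathbf G\mathbf e^t$, and the components $e_j^t=s_j-\mathbb E[s_j|s_j^t]$ are independent and centred. By Pythagoras,
$$\mathbb E\big|\mathbf y[0]-\mathbb E[\mathbf y[0]|\mathbf y^t]\big|^2=\sum_j\oint P_{jj}c_{j,t}+\Delta(t),$$
where
$$\Delta(t)=\mathbb E\big|\mathbb E[\mathbf y[0]|\mathbf s^t]-\mathbb E[\mathbf y[0]|\mathbf y^t]\big|^2 .$$
Since $\sum_jP_{jj}=E$, formulas (3) and (4) give
$$\bar h(\mathbf y)-\sum_j\oint P_{jj}\eta_j=\frac12\int_0^\infty\Delta(t)\frac{dt}{t^2}. \tag{6}$$
This proves (5), with equality exactly when $\Delta(t)=0$ for almost every $t$.

*Step 2: a change of measure.* Fix $t$, write $\mathbf w=\mathbf s^t$, and drop $t$ from $\mathbf b^t,\mathbf e^t,c_{j,t}$. For $a,u\in\ell^2(\mathbb Z;\mathbb R^N)$ define Borel functions by
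$$k_a(\mathbf w)=\mathbb E[\langle a,\mathbf b\rangle|\mathbf w],\qquad C_{a,u}(\mathbf w)=\operatorname{Cov}(\langle a,\mathbf e\rangle,\langle u,\mathbf e\rangle\,|\,\mathbf w).$$
Since $\langle u,\mathbf e\rangle=k_u(\mathbf w)-\langle u,\mathbf b\rangle$, this variable has all exponential moments, and $\mathbf e$ may be replaced by $\mathbf b$ in the definition of $C$.

Let $\mathbb P_u$ have density $\exp(-\langle u,\mathbf b\rangle-t\|u\|^2/2)$. Given $\mathbf w$, this tilts the conditional law by $e^{\langle u,\mathbf e\rangle}$. By the Cameron–Martin theorem, $(\mathbf w+tu,\mathbf b+tu)$ has under $\mathbb P_u$ the original law of $(\mathbf w,\mathbf b)$. So translations by $\ell^2$ preserve the null sets of the law of $\mathbf w$, and almost surely
$$\mathbb E_u[\langle a,\mathbf b\rangle|\mathbf w]=k_a(\mathbf w+tu)-t\langle a,u\rangle, \tag{7}$$
$$\operatorname{Cov}_u(\langle a,\mathbf e\rangle,\langle a',\mathbf e\rangle\,|\,\mathbf w)=C_{a,a'}(\mathbf w+tu). \tag{8}$$
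The same formulas hold for each source separately. Below, $u$ ranges over a finite-dimensional space, on which the left sides have versions that are smooth in $u$. Identities for them, proved for each fixed $u$, therefore hold almost surely for all $u$ at once.

*Step 3: consequences of $\Delta(t)=0$.* Let $a=\mathbf Pa$ and $u=\mathbf Qu$, so that $\mathbf Gu=0$ and $\langle a,u\rangle=0$. When $\Delta(t)=0$, the process $\mathbb E[\mathbf G\mathbf b|\mathbf w]=\mathbf G\mathbf w-\mathbb E[\mathbf y|\mathbf w]$ is a function of $\mathbf G\mathbf w$. As $\langle a,\mathbf b\rangle=\langle\mathbf Ga,\mathbf G\mathbf b\rangle$, so is $k_a(\mathbf w)$.

The map $\mathbf w\mapsto\mathbf G\mathbf w$ has a Borel version that is invariant under translation by multiples of $u$. To see this, approximate $\mathbf G$ by trigonometric polynomials $\mathbf G_l$ in $L^2$ of the sum of the spectral measures of the $w_j$. That measure dominates a multiple of Lebesgue measure, so $(\mathbf G_lu)[n]\to0$. Along a subsequence, $(\mathbf G_l\mathbf w)[n]\to(\mathbf G\mathbf w)[n]$ almost surely for all $n$. The coordinatewise upper limit along it is the required version.

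Hence $k_a(\mathbf w+t\theta u)=k_a(\mathbf w)$ almost surely, for each real $\theta$. By (7), $\mathbb E_{\theta u}[\langle a,\mathbf b\rangle|\mathbf w]$ does not depend on $\theta$. Differentiating at $\theta=0$ gives
$$0=C_{a,u}(\mathbf w)=\sum_j\operatorname{Cov}(\langle a_j,e_j\rangle,\langle u_j,e_j\rangle\,|\,w_j). \tag{9}$$
The summands are independent and their sum is constant, so each of them is constant.

Take for $a$ and $u$ the images under $\mathbf P$ and $\mathbf Q$ of sequences supported in coordinate $j$. Then $a_j$ and $u_j$ run through the ranges of the filters $P_{jj}$ and $1-P_{jj}$. Their closures are the spaces of $\ell^2$ sequences with spectrum in $M_j\cup I_j$ and in $O_j\cup M_j$, respectively. The conditional covariance is a continuous bilinear map from $\ell^2\times\ell^2$ to $L^1$. So for $\alpha$ in the first space and $\beta$ in the second,
$$\operatorname{Cov}(\langle\alpha,e_j\rangle,\langle\beta,e_j\rangle\,|\,w_j)=\langle\alpha,c_j\beta\rangle\quad\text{a.s.} \tag{10}$$
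Here $c_j$ acts as a filter, and the constant is identified by taking expectations. By (8), identity (10) persists under every exponential tilt.

For finitely supported $a_1,a_2,a_3$, put
$$X_1=\langle a_1,1_{O_j}e_j\rangle,\qquad X_2=\langle a_2,1_{M_j}e_j\rangle,\qquad X_3=\langle a_3,1_{I_j}e_j\rangle .$$
The Hessian of $\Lambda(\theta)=\log\mathbb E[e^{\theta_1X_1+\theta_2X_2+\theta_3X_3}|w_j]$ is the tilted conditional covariance. The three bands are disjoint, so by (10) all the mixed derivatives of $\Lambda$ vanish and $\partial_2^2\Lambda=\mathbb EX_2^2$. Also $\nabla\Lambda(0)=0$. Thus, given $w_j$, the three variables are independent and $X_2$ is centred Gaussian with a deterministic variance:
$$\mathbb E[e^{i(X_1+X_2+X_3)}|w_j]=\mathbb E[e^{iX_1}|w_j]\;e^{-\mathbb EX_2^2/2}\;\mathbb E[e^{iX_3}|w_j]. \tag{11}$$

*Step 4: necessity.* Suppose equality holds in (5), and let $t\to\infty$ through values with $\Delta(t)=0$. By Lemma 2(b), the $X_l$ converge in $L^2$ to the same linear forms in $r_j$. These limits are functions of $s_j$, by Lemma 1(a). A second use of Lemma 2(b) shows that (11) holds with $r_j$ in place of $e_j$ and $\Pi$ in place of $w_j$. This is (i).

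Taking expectations in (9) gives $\mathbf P\operatorname{diag}(c_{j,t})\mathbf Q=0$ almost everywhere. Together with its adjoint, this says that $\mathbf P$ commutes with $\operatorname{diag}(c_{j,t})$. Since $c_{j,t}\to f_j$ in $L^1$, (ii) follows.

*Step 5: sufficiency.* Assume (i) and (ii), and fix any $t$. Write $\mathbf r=\mathbf r_O+\mathbf r_M+\mathbf r_I$, where $\mathbf r_O=(1_{O_j}r_j)_j$ and likewise for the others. By (i) and Lemma 1, the processes $\mathbf r_O,\mathbf r_M,\mathbf r_I,\mathbf b$ are conditionally independent given $\Pi$. Since $\mathbf P$ is an orthogonal projection,
$$\mathbf P\mathbf r=\mathbf r_I+\mathbf P\mathbf r_M,\qquad \mathbf Q\mathbf r=\mathbf r_O+\mathbf Q\mathbf r_M .$$
Given $\Pi$, the process $\mathbf r_M$ is Gaussian with spectral matrix $\mathbf F=\operatorname{diag}(f_j1_{M_j})$. If $j\ne k$ and $P_{jk}(\omega)\ne0$, then $\omega\in M_j\cap M_k$. So (ii) gives $\mathbf P\mathbf F\mathbf Q=0$, and $\mathbf P\mathbf r_M$ is conditionally independent of $\mathbf Q\mathbf r_M$. The same is true of $\mathbf P\mathbf b$ and $\mathbf Q\mathbf b$.

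As $\mathbf s-\mathbf r$ is $\Pi$-measurable, it follows that $(\mathbf y,\mathbf y^t)$ and $\mathbf Q\mathbf w$ are conditionally independent given $\Pi$. Since $\mathbf w=\mathbf G^*\mathbf y^t+\mathbf Q\mathbf w$,
$$\mathbb E[\mathbf y[0]\,|\,\mathbf w,\Pi]=\mathbb E[\mathbf y[0]\,|\,\mathbf y^t,\Pi]. \tag{12}$$

It remains to remove $\Pi$. Let $\varepsilon=y_i[0]-\mathbb E[y_i[0]|\mathbf y^t]$, let $\varphi$ be a bounded real function of $\mathbf y^t$, and put $\psi=\mathbb E[\varepsilon\varphi|\Pi]$. By Lemma 2(a) applied to $\mathbf y$, the variable $\psi$ is a function of $\mathbf y^t$. Hence $\mathbb E\psi^2=\mathbb E[\varepsilon\varphi\psi]=0$. As $\varphi$ is arbitrary, $\mathbb E[\varepsilon|\mathbf y^t,\Pi]=0$, and the right side of (12) equals $\mathbb E[\mathbf y[0]|\mathbf y^t]$. Conditioning (12) on $\mathbf w$ gives $\Delta(t)=0$. $\square$

## 4 The minimum entropy rate contrast for groups of sources

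Call a source *quasi-Gaussian* if its regular part is Gaussian and independent of $\Pi$. Two distinct sources $s_j,s_k$ are *twins* if both are quasi-Gaussian and $f_j=f_k$ almost everywhere.

**Lemma 4.** *A source is quasi-Gaussian if and only if it is the sum of a stationary Gaussian process and an independent process of zero entropy. In that case $\eta=\frac12\log(2\pi ef)$. In particular, twins have equal entropy rates.*

*Proof.* If $s$ is quasi-Gaussian, then $s=r+d$ with $d=\mathbb E[s|\Pi]$ is such a sum. Conversely, if $s=g+d$ is such a sum, then $s$ and $g$ have the same regular part. The error $g-\mathbb E[g|g^t]$ is Gaussian and independent of $g^t$. Passing to the limit as in Step 4 shows that the regular part is Gaussian and independent of $\Pi$.

By Lemma 2(a), $d=\mathbb E[s|\Pi]$ is a function of $s^t$. So $e^t$ is the Wiener error for estimating $r$ from $r+b^t$, and $c_t=ft/(f+t)$. Substitution in (4) gives the formula. $\square$

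**Theorem 3.** *Let the sources be independent and stationary, with unit variances and finite entropy rates $\bar h_j=\bar h(s_j)$, ordered as $\bar h_1\le\dots\le\bar h_N$. Over constant matrices $\mathbf G$, with $\mathbf y=\mathbf G\mathbf s$, consider*
$$\Psi(\mathbf y)=-\sum_{i=1}^E\bar h(y_i)\qquad\text{subject to}\qquad\operatorname{Cov}(\mathbf y[0])=\mathbf I_E . \tag{13}$$
*The maximum is $-\sum_{j\le E}\bar h_j$. It is attained at $\mathbf G$ if and only if*

*(a) column $j$ has norm one when $\bar h_j<\bar h_E$ and vanishes when $\bar h_j>\bar h_E$, and*

*(b) any two sources that appear in the same output are twins.*

*Consequently, every global maximum consists of $E$ sources of least entropy rate, up to order and sign, if and only if no source with $\bar h_j\le\bar h_E$ has a twin.*

*Proof.* The constraint is $\mathbf G\mathbf G^T=\mathbf I_E$. Theorem 2, applied to row $i$, gives
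$$\bar h(y_i)\ge\sum_jG_{ij}^2\,\bar h_j . \tag{14}$$
If the row has one nonzero entry, this is an equality. Otherwise $M_j$ is the whole circle when $G_{ij}\ne0$, and $O_j$ is the whole circle when $G_{ij}=0$. Conditions (i) and (ii) then say precisely that the sources in $y_i$ are twins.

The numbers $p_j=\sum_iG_{ij}^2$ lie in $[0,1]$ and sum to $E$. Therefore
$$\sum_jp_j\bar h_j-\sum_{j\le E}\bar h_j=\sum_{j\le E}(1-p_j)(\bar h_E-\bar h_j)+\sum_{j>E}p_j(\bar h_j-\bar h_E)\ge0, \tag{15}$$
with equality exactly under (a). The resulting bound on $\Psi$ is attained by $[\mathbf I_E,\mathbf 0]$, which proves the first two assertions.

If no source with $\bar h_j\le\bar h_E$ has a twin, (a) and (b) leave a single entry $\pm1$ in each row. Suppose instead that such a source $s_j$ has a twin $s_k$. Start from an optimal selection of $E$ sources that includes $s_j$, and rotate the coordinates $j,k$ by $\pi/4$. Since $\bar h_j=\bar h_k$, (a) and (b) still hold, and we obtain a maximum that mixes sources. $\square$

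For i.i.d. sources, $\bar h(y_i)=h(y_i[0])$, and quasi-Gaussian means Gaussian by Lemma 1(c). We thus recover Theorem 3 of [1]. The theorem also shows that (13) is a contrast for Gaussian sources with distinct spectral densities and finite entropy rates. The same holds for all bounded stationary sources of finite entropy rate, since these have no nondegenerate Gaussian summand.

**Example 1.** Let $s_j[n]=g_j[n]/\sqrt2+\cos(\omega_jn+\phi_j)$ for $j=1,2$, with $0<\omega_1<\omega_2<\pi$. The $g_j$ are standard white Gaussian, the phases are uniform, and all are independent. These sources are non-Gaussian and have different covariance functions, so they satisfy the finite-record condition of [9]. Yet they are twins, and every admissible $\mathbf G$ maximizes (13).

The constraint can be removed by the determinant device of Pham [4], also used in [5].

**Corollary 1.** *Under the hypotheses of Theorem 3, the maximum of*
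$$-\sum_{i=1}^E\bar h(y_i)+\tfrac12\log\det\operatorname{Cov}(\mathbf y[0])$$
*over all constant $\mathbf G$ of rank $E$ is $-\sum_{j\le E}\bar h_j$. Every maximizer has one nonzero entry per row if and only if no two sources with entropy rates at most $\bar h_E$ are quasi-Gaussian with proportional densities $f_j$.*

*Proof.* Let $\mathbf D=\operatorname{diag}(e^{2\bar h_j})$. The sources $s_j'=e^{-\bar h_j}s_j$ have $\bar h(s'_j)=0$. By Lemma 4, $s'_j$ and $s'_k$ are twins exactly when $s_j,s_k$ are quasi-Gaussian with proportional $f_j,f_k$. Theorem 2, applied to the normalized rows of $\mathbf G\mathbf D^{1/2}$, gives
$$\bar h(y_i)\ge\tfrac12\log[\mathbf G\mathbf D\mathbf G^T]_{ii},$$
with equality exactly when any two $s'_j$ in $y_i$ are twins. By Hadamard's inequality and the Cauchy–Binet formula,
$$\prod_i[\mathbf G\mathbf D\mathbf G^T]_{ii}\ge\sum_{|S|=E}(\det\mathbf G_S)^2\prod_{j\in S}D_{jj}\ge\det(\mathbf G\mathbf G^T)\prod_{j\le E}D_{jj},$$
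where $\mathbf G_S$ consists of the columns in $S$. This gives the maximum. Every nonzero column belongs to a nonsingular $\mathbf G_S$, so a maximizer uses only sources with $\bar h_j\le\bar h_E$. Sufficiency follows.

Conversely, let $s_j,s_k$ be a pair of the excluded kind. If $\bar h_j=\bar h_k$, they are twins and Theorem 3 supplies a mixing maximizer. Otherwise some optimal set $S$ contains both. Take as outputs the $s'_l$ with $l\in S$, after rotating $s'_j,s'_k$ by $\pi/4$. All the inequalities above are then equalities. $\square$

## 5 Multichannel blind deconvolution

Assume now, as in [1], that $\operatorname{Cov}_{\mathbf s,\mathbf s}[n]=\delta[n]\mathbf I_N$. The sources are white, but need not be i.i.d. The constraint $\operatorname{Cov}_{\mathbf y,\mathbf y}[n]=\delta[n]\mathbf I_E$ is then (1), after changing $\mathbf G$ on a null set.

A band is *proper* if it and its complement have positive measure. A source *splits* along a proper band $B$ if $1_Br$ and $1_{B^c}r$ are conditionally independent given $\Pi$. By Theorem 2, a scalar all-pass filter preserves the entropy rate, so this criterion can recover sources only up to such filters.

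**Theorem 4.** *Let the sources be independent, stationary and white, with unit variances and finite entropy rates. If $E<N$, assume*
$$\max_{j\le E}\eta_j(\omega)<\min_{k>E}\eta_k(\omega)\quad\text{for almost every }\omega. \tag{16}$$
*Then the maximum of $-\sum_i\bar h(y_i)$ over the filters (1) is $-\sum_{j\le E}\bar h(s_j)$. It is attained if and only if the last $N-E$ columns of $\mathbf G$ vanish almost everywhere and each row, as a $1\times N$ filter, satisfies (i) and (ii) of Theorem 2.*

*If at most one of $s_1,\dots,s_E$ splits, the maxima are exactly $[s_1,\dots,s_E]^T$, up to a permutation and individual all-pass filters. If two of them split along a common band, there is a maximum that mixes sources.*

*Proof.* Apply Theorem 2 to each row and add the results:
$$\sum_i\bar h(y_i)\ge\oint\sum_jp_j\eta_j,\qquad p_j(\omega)=\sum_i|G_{ij}(\omega)|^2 .$$
At each frequency $0\le p_j\le1$ and $\sum_jp_j=E$. By (16) and the calculation (15), the integrand is at least $\sum_{j\le E}\eta_j$, with equality exactly when $p_k=0$ for all $k>E$. The bound is attained by $[\mathbf I_E,\mathbf 0]$. This proves the first part.

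Suppose a row of a maximizer has two entries that are not almost everywhere zero, and let $j$ be the index of either one. For that row, both $M_j\cup I_j$ and $O_j\cup M_j$ have positive measure. If $M_j$ is null, (i) says that $s_j$ splits along $I_j$. Otherwise choose a band $B\subset M_j$ with half its measure. Disjoint bands of a Gaussian process are independent, so (i) shows that $s_j$ splits along $B$. Thus two of the wanted sources split.

If at most one splits, each row therefore has a single nonzero entry, necessarily of modulus one. These entries lie in distinct columns, by orthogonality. Every such row satisfies (i) and (ii).

Finally, if $s_j$ and $s_k$ split along $B$, replace them by the outputs $1_Bs_j+1_{B^c}s_k$ and $1_{B^c}s_j+1_Bs_k$. Both rows satisfy (i) and (ii). $\square$

The hypotheses become simple for a large class of dependent sources. Call a process *sign-symmetric* if changing the sign of any one sample preserves its law. Stationary GARCH processes with symmetric innovations have this property, and they are independent of $\Pi$ because they are functions of an i.i.d. process.

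**Lemma 5.** *Let $s$ have unit variance and be i.i.d. or sign-symmetric. Then $\eta$ is the constant $\bar h(s)$. If $s$ is also non-Gaussian and independent of $\Pi$, it does not split.*

*Proof.* The error $e^t$ is i.i.d. in the first case and sign-symmetric in the second. It is therefore white, and (4) does not depend on $\omega$.

Suppose that $s$ is independent of $\Pi$ and splits along $B$. Then $r=s$, and $1_Bs$ is independent of $1_{B^c}s$. On the open unit ball of $\ell^2$ the characteristic function of $s$ is within $1/2$ of $1$, and $\psi(u)=\log\mathbb Ee^{i\langle u,s\rangle}$ satisfies
$$\psi(u)=\psi(1_Bu)+\psi(1_{B^c}u).$$
Its Hessian $\mathbf H(u)$ is a bounded operator, because $s$ is white, and it commutes with the filter $1_B$. As $B$ is proper, the impulse response $p$ of $1_B$ has $p[k]\ne0$ for some $k\ne0$.

We claim that $\mathbf H(u)$ is diagonal. This is clear for i.i.d. sources. In the sign-symmetric case, let $D_n$ change the sign of sample $n$. The algebra of operators commuting with all the $\mathbf H(u)$ is stable under $X\mapsto X-D_nXD_n$. Applying this map to $1_B$, with $n$ and then with $n+k$, produces $4p[k]S_n$. Here $S_n$ exchanges the samples $n$ and $n+k$ and annihilates the others. The algebra thus contains $S_n^2S_{n-k}^2$, the projection onto sample $n$, which proves the claim.

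Consequently $\psi(u)=\sum_n\psi_0(u[n])$ for finitely supported $u$ in the ball. Commutation with $1_B$ now gives $\psi_0''(u[0])=\psi_0''(u[k])$, so $\psi_0$ is quadratic near zero. Every finite-dimensional characteristic function of $s$ then agrees with a Gaussian one near the origin. Hence $s$ is Gaussian. $\square$

Theorem 4 and Lemma 5 give the following.

**Corollary 2.** *Let the sources be independent and stationary, each i.i.d. or sign-symmetric, with unit variances and finite entropy rates*
$$\bar h_1\le\dots\le\bar h_E<\bar h_{E+1}\le\dots\le\bar h_N .$$
*Suppose that the first $E$ are non-Gaussian and independent of $\Pi$. Then the maxima of $-\sum_i\bar h(y_i)$ over the filters (1) are exactly these $E$ sources, up to a permutation and individual all-pass filters.*

For i.i.d. sources, the bound $h(y_i[0])\ge\bar h(y_i)$ shows that the maxima of the marginal entropy contrast of [1, Theorem 5] are among these. Reducing the all-pass filters to delays is then the single-channel problem of [2].

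**Example 2.** In general (16) cannot be replaced by an ordering of the entropy rates, even when no source splits. Take $N=2$, $E=1$ and a proper band $B$. Let $a,a'$ be i.i.d. uniform and $g,g'$ white Gaussian, all independent and standardized. Put
$$v_1=1_Ba+1_{B^c}g,\qquad v_2=1_Bg'+1_{B^c}a' .$$
These white processes have finite entropy rates by (5). Their fourth cumulants are nonzero, so the rates are below $\frac12\log2\pi e$. The rows $\mathbf G=[1_B,1_{B^c}]$ and $[1_{B^c},1_B]$ both give equality in (5), and the second has a white Gaussian output. Hence
$$\bar h(\mathbf G\mathbf v)=\bar h(v_1)+\bar h(v_2)-\tfrac12\log2\pi e<\min_j\bar h(v_j).$$

Now let $s_j=\sqrt{1-\epsilon}\,v_j+\sqrt\epsilon\,q_j$. The $q_j$ are further independent standardized i.i.d. processes, bounded, with finite entropy and third moment $\kappa\ne0$. By (14) and upper semicontinuity, $\bar h(\mathbf G\mathbf s)<\min_j\bar h(s_j)$ for small $\epsilon>0$. So no all-pass filtered source is a global maximum.

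Yet neither source splits. Both are independent of $\Pi$, and for a proper band $B'$ with $\beta=\oint1_{B'}$,
$$\mathbb E\big[(1_{B'}s_j)[0]\,(1_{B'^c}s_j)[0]\,s_j[0]\big]=\epsilon^{3/2}\kappa\,\beta(1-\beta)\ne0 .$$
Independence of the two bands would make this moment zero. If the two entropy rates coincide, mixing a little white Gaussian noise into $s_2$ makes them distinct, by (14), and preserves both conclusions.

## 6 Conclusions

For instantaneous mixtures of independent stationary sources with finite variances and finite entropy rates, the minimum entropy rate criterion fails to be a contrast exactly when a wanted source has a twin. The relevant notion of Gaussianity is therefore Gaussianity up to a process of zero entropy. For convolutive mixtures of white sources, the criterion extracts the wanted sources up to all-pass filters under the spectral ordering (16), provided at most one of them splits. These results concern global optima of the exact criterion. Local optima and the estimation of entropy rates from finite records have not been addressed.
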